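# Chunkwise KDA+: Sharp Limits on State Stability When One Chunk Matrix Is Rounded

Claude

*Autonomous unpublished manuscript*

## Abstract

KDA+ was designed to prevent numerical overflow in long-context training. Its transitions are non-expansive, and its state is $O(\sqrt T)$ after $T$ bounded writes. Both guarantees concern exact arithmetic, while training uses a chunkwise algorithm in mixed precision. We determine how far the guarantees extend when one matrix of that algorithm is rounded to the nearest $p$-bit numbers and everything else, including the keys, is exact.

Let $C$ be the chunk size, and let the key dimension exceed $C$. If the triangular inverse is rounded, then $\frac52\log_2C+O(1)$ bits are necessary and sufficient. With fewer bits, the worst-case gain per chunk is $1+\Theta(2^{-p}C^{3/2})$. For BF16 and $C=64$, we give explicit three-dimensional keys that carry a single unit write beyond the FP32 range within 65,536 tokens. If the triangular system is rounded instead, non-expansiveness holds exactly when $C\le2^{p+1}+1$. If the erase-side WY matrix is rounded, exponential growth remains possible at arbitrarily high precision, provided $C\ge64$ and the key dimension is at least $2C$.

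## 1 Introduction

> *"Many a little makes a mickle."* (English proverb)

Delta-rule attention keeps a fixed-size state and edits it once per token, so a small systematic gain can compound over a long context. Zhang et al. (2026) traced overflows in Gated DeltaNet-2 (GDN-2; Hatamizadeh et al., 2026) to such a gain, caused by asymmetric erasure. Their remedy, KDA+, erases symmetrically. They prove that its state cannot grow without writes, and that values of norm at most $V$ give $\|S_T\|_F\le\sqrt{3T/2}\,V$. They also derive an equivalent chunkwise algorithm for training.

Overflow, however, happens to the computed state. The natural strengthening of their theorem is therefore a bound for the chunkwise algorithm under rounding. This may look routine: rounding the state to BF16 once every 64 tokens costs a factor below 55 over a 64K context.

We show that **rounding a matrix inside the chunk can restore exponential growth, even though every erase operator is symmetric**. In the same 64K context, the factor can exceed $10^{38}$. Rounding errors from different token pairs can add coherently, while a state that turns slowly loses almost no energy to erasure.

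The outcome depends on which of three algebraically equivalent matrices is stored. With $\varepsilon=2^{-p}$ and all other operations exact, our contributions are as follows.

- *Sharp limits for two storage choices.* For key dimension $d_k>C$, a rounded inverse is safe up to $\varepsilon C^{5/2}\asymp1$ and has worst-case gain $1+\Theta(\varepsilon C^{3/2})$ beyond. For $C\ge64$, $\varepsilon C\le1$ and $d_k\ge2C$, a rounded WY matrix has worst-case gain $1+\Theta(\min\{\varepsilon^2C^3,\varepsilon C\})$.
- *An explicit overflow.* With a BF16 inverse and $C=64$, a key sequence of period 128 gains more than 9% per chunk without writes.
- *Conditions under which the guarantee survives.* The $O(\sqrt T)$ bound persists on the safe side of the threshold, with arbitrary channel-wise gates and residual writes. About $\log_2C$ bits suffice if the triangular system is rounded or, in mean square, if the inverse is rounded stochastically.

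## 2 Preliminary

The columns of the state evolve independently, so we follow one column $x_t\in\mathbb R^{d_k}$ with scalar gated values $z_t$. Unmarked norms are Euclidean or spectral.

### 2.1 KDA+ and Its Chunkwise Form

Let $\|k_t\|=1$, let $b_t,d_t\in(0,1]^{d_k}$, and put $D_t=\operatorname{Diag}(d_t)$. KDA+ sets

$$u_t=\sqrt{b_t}\odot k_t,\qquad r_t=\sqrt{1-d_t^2}\odot(k_t-u_t),$$

$$x_t=(I-u_tu_t^\top)D_tx_{t-1}+(u_t+r_t)z_t.$$

Index a chunk by $1,\dots,C$. Write $D_{j:i}=D_j\cdots D_i$, with empty products equal to $I$. Let $U,E,F,R$ have rows $u_i$, $D_{1:i}u_i$, $D_{i+1:C}u_i$ and $D_{i+1:C}r_i$. Define strictly lower triangular matrices by

$$L_{ij}=u_i^\top D_{j+1:i}u_j,\qquad J_{ij}=u_i^\top D_{j+1:i}r_j\qquad(i>j).$$

The algorithm of Zhang et al. (2026, Section 4.3) computes corrections $\delta\in\mathbb R^C$ and the outgoing state from

$$(I+L)\delta=(I-J)z-Ex_0,\qquad x_C=D_{1:C}x_0+F^\top\delta+R^\top z.\tag{1}$$

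Write $(I+L)^{-1}=I-N$, and let $W=(I-N)E$ be the erase-side WY matrix. Then $\delta=(I-N)(I-J)z-Wx_0$. Without writes, the chunk applies the matrix $M=D_{1:C}-F^\top W$.

### 2.2 Rounding Schemes

Let $\operatorname{fl}$ round each entry to the nearest binary floating-point number with $p\ge2$ significant bits and unrestricted exponent. Ties may be broken by any fixed rule. Put $\varepsilon=2^{-p}$. Then $|\operatorname{fl}(a)-a|\le\varepsilon|a|$, and the error is at most $\varepsilon/2$ when $|a|\le1$. BF16 has $p=8$, and FP32 has $p=24$.

We study three schemes, each of which changes one matrix.

- **Scheme L** solves (1) with $\operatorname{fl}(L)$ in place of $L$.
- **Scheme N** multiplies by $I-\operatorname{fl}(N)$ in place of $(I+L)^{-1}$.
- **Scheme W** uses $\operatorname{fl}(W)$ in place of $W$.

Let $\widehat M$ be the resulting chunk transition. A scheme is *non-expansive* if $\|\widehat M\|\le1$ for all keys and gates.

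A scheme *grows at rate $g$* if some key sequence of period $2C$, with constant scalar gates strictly inside $(0,1)$, has a two-chunk transition of spectral radius at least $g^2$. The product over any even number $n$ of chunks then has norm at least $g^n$.

## 3 Understanding Rounding Instability in KDA+

### 3.1 Theoretical Analysis

Suppose first that there is no decay. If $\Delta=\operatorname{fl}(N)-N$, Scheme N applies

$$\widehat M=M+U^\top\Delta U.\tag{2}$$

A state orthogonal to every key is unaffected by this error. Any other state loses some energy to erasure, so small errors might be absorbed entirely. The first theorem locates the point at which absorption fails. Throughout, $c$ and $K$ are positive absolute constants.

**Theorem 3.1 (Threshold for a rounded inverse).**

**(a)** Scheme N always satisfies $\|\widehat M\|\le1+\varepsilon C^{3/2}$. It is non-expansive if $\varepsilon C^{5/2}\le1/12$.

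**(b)** If $\varepsilon C^{5/2}\ge K$ and $d_k>C$, it grows at rate $1+c\,\varepsilon C^{3/2}$.

Part (b) is proved in Appendix A.1, and all upper bounds in Appendix C. The exponent comes from two competing effects. A state can turn through a constant angle during a chunk while losing only $O(1/C)$ of its energy. Meanwhile, $N$ can contain $\Theta(C^2)$ entries of size $C^{-1/2}$ whose signs cancel but whose rounding errors agree. These errors contribute $\varepsilon C^{3/2}$, which overtakes $1/C$ at the stated threshold.

An implementation might solve for $W$ accurately and round only the result. In that case there is no safe threshold.

**Theorem 3.2 (Growth from a rounded WY matrix).** Scheme W always satisfies

$$\|\widehat M\|\le1+\min\{\tfrac32\varepsilon^2C^3,\ \varepsilon C\}.$$

If $C\ge64$, $\varepsilon C\le1$ and $d_k\ge2C$, it grows at rate $1+c\min\{\varepsilon^2C^3,\varepsilon C\}$.

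Appendix A.2 gives the construction. For large chunks, the error from the inverse has the higher order, so later roundings cannot cancel it.

**Corollary 3.3 (Further rounding does not help).** Suppose Scheme N also rounds $(I-\operatorname{fl}(N))E$, the corrections, and the outgoing state to $p$ bits. For $K$ large enough, assume $\varepsilon C^{5/2}\ge K$, $\varepsilon\le1/K$ and $d_k>C$. Then some input without writes multiplies the state norm by at least $1+\frac c2\varepsilon C^{3/2}$ in every chunk.

The proof is in Appendix A.3.

### 3.2 Numerical Characterization

The constants in Theorem 3.1(b) are too weak to settle practical parameters, so we give a separate example. Define

$$u_i=\bigl(\sqrt A\cos i\theta,\ \sqrt A\sin i\theta,\ (-1)^i\sqrt B\bigr),\tag{3}$$

where $A=0.8463$, $B=0.1484$ and $\theta=\arccos0.999185$. These vectors come from unit keys with the scalar erase gate $b=0.9947$.

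**Theorem 3.4 (Overflow within a 64K context).** Run Scheme N with $p=8$, $C=64$, and a constant scalar decay equal or sufficiently close to one. The chunk $u_1,\dots,u_{64}$ has $\|\widehat M\|>1.0915$.

Consequently, a suitable single write with $z=1$, followed by repetitions of

$$u_1,\dots,u_{64},\ u_{64},\dots,u_1$$

with zero values, produces a state of norm above $7\times10^{38}$ within 65,536 tokens. One of its entries then exceeds the largest finite FP32 number.

Appendix B verifies the example. The inverse is Toeplitz, so each rounding error repeats along a whole diagonal. The alternating coordinate makes several diagonals large, and the first twelve diagonals of $N$ all round downward. In exact arithmetic, the same input keeps the state norm at most one.

## 4 Restoring the Guarantees

### 4.1 Rounding the Triangular System

An error in $L$ acts as a spurious value, which later erasures in the chunk still process. This lowers the precision requirement, and the threshold can be found exactly.

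**Proposition 4.1 (Exact threshold for Scheme L).** Scheme L is non-expansive if $C\le2^{p+1}+1$. If $C>2^{p+1}+1$ and $d_k\ge C$, it grows at some rate greater than one.

The two directions are proved in Appendices C.2 and A.4. For BF16, the largest chunk size that is non-expansive in every dimension is 513.

### 4.2 Stability Guarantees

The same estimates handle continued writing, including the residual path of KDA+.

**Proposition 4.2 (Computed state norm bound).** Let $S_0=0$, and let every gated value vector have norm at most $V$. At every chunk boundary $T$, the computed state satisfies

$$\|\widehat S_T\|_F^2\le7\,TV^2$$

in each of the following cases:

1. Scheme L with $(C-1)\varepsilon\le1$.
2. Scheme N with $\varepsilon C^{5/2}\le1/12$.
3. In expectation, Scheme N with $\varepsilon C\le1/2$, if the inputs are fixed and each entry is rounded independently and without bias to one of its two neighbors.

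Appendix C.2 contains the proof. At $C=64$, cases 1 and 3 cover BF16, and case 2 covers any format with at least 19 bits. Scheme W in FP32 admits growth, but by at most a factor $1+2^{-29}$ per chunk.

## 5 Related Work

### 5.1 Delta-Rule Models and Their Stability

Yang et al. (2024) parallelized the delta rule using the WY representation of Bischof and Van Loan (1987). Following the analysis of Zhang et al. (2026), Urumbekov (2026) certifies single GDN-2 steps after BF16 rounding of the erase gate. That work uses an explicit inverse with $C=64$, and it states that finite-precision chunk evaluation lies outside its proof. Wang (2026) gives an exact one-step non-expansiveness test. Our lower bounds show that one-step certificates cannot close this gap, because every exact token transition in our examples is a contraction.

Weng et al. (2026) study updates that are lost when the recurrent state is stored in BF16, and Tumma et al. (2026) study low-precision linear recurrences. Our question is when rounding inside a chunk creates energy.

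### 5.2 Rounding in Structured Matrix Computations

It is classical that multiplying by an inverse can be less stable than solving a system (Higham, 2002). Quantization is also known to break passivity in digital filters (Fettweis and Meerkötter, 1975), and stochastic rounding is a standard remedy for coherent errors (Connolly et al., 2021).

For unit keys without decay, the bound $\|N\|\le1$ appears in Paige (2009), and Lemma A.2 runs that correspondence in reverse. Pairing a transition with its transpose is borrowed from the GDN-2 example of Zhang et al. To our knowledge, the thresholds, the matching growth rates and the overflow example are new.

## 6 Conclusion

The guarantees of KDA+ extend to a rounded chunk matrix only under conditions on that matrix and its precision. For large enough key dimension, the triangular system needs about $\log_2C$ bits and its inverse needs about $\frac52\log_2C$. For $C\ge64$, the WY matrix admits growth at arbitrarily high precision.

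These are worst-case results. The lower bounds use decay close to one and keys that are not restricted to the BF16 grid. Zhang et al. do not specify their chunk size or the storage format of these matrices. We ran no kernels, and we do not claim that their trained models encounter such inputs.

## References

- Bischof, C. and Van Loan, C. (1987). The WY representation for products of Householder matrices. *SIAM J. Sci. Stat. Comput.*
- Connolly, M., Higham, N. and Mary, T. (2021). Stochastic rounding and its probabilistic backward error analysis. *SIAM J. Sci. Comput.*
- Fettweis, A. and Meerkötter, K. (1975). Suppression of parasitic oscillations in wave digital filters. *IEEE Trans. Circuits Syst.*
- Hatamizadeh, A., Choi, Y. and Kautz, J. (2026). Gated DeltaNet-2. arXiv:2605.22791.
- Higham, N. (2002). *Accuracy and Stability of Numerical Algorithms*, 2nd ed. SIAM.
- Paige, C. (2009). A useful form of unitary matrix obtained from any sequence of unit 2-norm $n$-vectors. *SIAM J. Matrix Anal. Appl.*
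- Tumma, N. et al. (2026). LinQuant: Functional invariances for low-precision linear recurrences. arXiv:2610.39418.
- Urumbekov, A. (2026). Flash-GDN2 (Part 1). arXiv:2612.14177.
- Wang, H. (2026). Recurrent amplification and exact nonexpansiveness criteria for query-driven erasure. arXiv:2611.27109.
- Weng, Y., Chen, X. and Liu, C. (2026). Lost in rounding. arXiv:2611.12127.
- Yang, S. et al. (2024). Parallelizing linear transformers with the delta rule over sequence length. *NeurIPS.*
- Zhang, X. et al. (2026). KDA+: Understanding and mitigating recurrent state instability. arXiv:2611.34051.

# Appendix

## A Proofs of the Lower Bounds

**Lemma A.1 (Reversal).** In Schemes L and N with constant scalar gates, reversing the keys of a chunk transposes $\widehat M$. Hence a chunk with such gates in $(0,1)$ and $\|\widehat M\|\ge g$ gives growth at rate $g$.

*Proof.* Let $P$ be the computed inverse and $d$ the decay. Then

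$$\widehat M=d^CI-\sum_{i\ge j}d^{\,C-i+j}P_{ij}\,u_iu_j^\top.$$

Reversal reflects $L$ across its antidiagonal. This reflection commutes with inversion and with entrywise rounding, so it also reflects $P$. The displayed sum is therefore transposed. The chunk followed by its reversal applies $\widehat M^\top\widehat M$. ∎

### A.1 Proof of Theorem 3.1(b)

We choose the inverse first and recover the keys from it.

**Lemma A.2 (Realization).** Let $N\in\mathbb R^{C\times C}$ be strictly lower triangular, and suppose $NN^\top+ww^\top\preceq I$. Then some unit keys in $\mathbb R^{C+1}$, with all gates equal to one, satisfy $(I+L)^{-1}=I-N$. Moreover, there is a unit vector $y$ with

$$\|My\|^2=1-\|w\|^2,\qquad Uy=\beta,\qquad UMy=-\alpha,$$

where $\beta=(I-N)^{-1}w$ and $\alpha=(I-N^\top)^{-1}w-w$.

*Proof.* Put $P=I-N$ and

$$U=P^{-1}\bigl[\,w\quad(I-NN^\top-ww^\top)^{1/2}\,\bigr].$$

Since $I-NN^\top=P+P^\top-PP^\top$, we have $UU^\top=P^{-1}+P^{-\top}-I$. Thus the keys are unit vectors and $I+L=P^{-1}$.

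Let $y$ be the first coordinate vector. Then $Uy=P^{-1}w$ and $My=y-U^\top w$. Substituting the formula for $UU^\top$ gives the other two identities. ∎

Since $\|My\|\le1$, equation (2) gives

$$\|\widehat M\|\ge\langle My,\widehat My\rangle=1-\|w\|^2-\alpha^\top\Delta\beta.\tag{4}$$

**The matrix.** Assume first that $C\ge32$ is a power of two. Put $n=C/2$, $m=C/8$ and $\rho=1-1/n$. Group the tokens into $n$ consecutive pairs, and define the complementary projections

$$\Pi_\pm=\tfrac12\begin{pmatrix}1&\pm1\\\pm1&1\end{pmatrix}.$$

Let $Z$ be the $n\times n$ lower shift. Let $H$ be the $n\times n$ matrix that vanishes except for a $\pm1$ Hadamard block of order $m$, in rows $n/2+1,\dots,3n/4$ and columns $n/4,\dots,n/2-1$. The supports of $Z$ and $H$ are disjoint.

Choose a power of two $s$ with $1/(8\sqrt m)<s\le1/(4\sqrt m)$, and set

$$N_0=\rho\,Z\otimes\Pi_++2s(1+\varepsilon)\,H\otimes\Pi_-,\qquad w=\mathbf 1/C.$$

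The two terms act on orthogonal subspaces, so

$$\|N_0\|=\max\{\rho,\ 2s(1+\varepsilon)\sqrt m\}=\rho.$$

Also $\|w\|^2=1/C<1-\rho^2$. Lemma A.2 therefore applies to $N_0$ and to all nearby strictly lower triangular matrices.

**The test vectors.** The $H$ term and its transpose annihilate vectors that are constant on pairs. For $N_0$, both tokens of pair $i$ therefore have

$$\beta=\tfrac12(1-\rho^i),\qquad\alpha=\tfrac\rho2(1-\rho^{n-i}).$$

All these numbers lie in $[0,1/2]$. Since $\rho\ge15/16$ and $\rho^{n/4}\le e^{-1/4}$, we have $\alpha>1/10$ on the Hadamard rows and $\beta>1/10$ on the Hadamard columns.

**The rounding errors.** The Hadamard block gives $4m^2$ entries equal to $\pm s(1+\varepsilon)$. Each lies midway between two floating-point numbers. Subtract a small $\eta>0$ from each of them to obtain $N$. They all round downward, with error $-\varepsilon s+\eta$.

The other nonzero entries number fewer than $2C$, and each has error at most $\varepsilon/2$. For small $\eta$, inequality (4) yields

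$$\|\widehat M\|>1-\frac1C+\frac{\varepsilon m^{3/2}}{200}-\frac{\varepsilon C}{4}.$$

If $\varepsilon C^{5/2}\ge K$ with $K$ large, then $C$ is also large. Both negative terms are then small compared with $\varepsilon C^{3/2}$, which gives $\|\widehat M\|>1+c\,\varepsilon C^{3/2}$.

For general $C$, use the largest power of two not exceeding $C$, and fill the chunk with orthonormal keys in new coordinates. This needs $C+1$ dimensions and changes only the constants.

Finally, move both scalar gates slightly below one. The exact matrices change continuously, and the Hadamard entries stay below their midpoints. For the other entries we used only the size of the error. The strict inequality persists, and Lemma A.1 completes the proof. ∎

### A.2 Proof of the Lower Bound in Theorem 3.2

The exact state will turn away from a direction $y$ and then return. We arrange for rounding to shorten each outward step.

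**Parameters.** Put $m=\lfloor(C-1)/3\rfloor\ge21$ and

$$\mu=\min\{\varepsilon m/40,\ 1/(4m)\}.$$

The hypotheses give $\varepsilon/4\le\mu\le\sqrt{\varepsilon/160}<0.01$. Let $\omega$ be the largest number at most $\mu$ of the form $(2j+\frac14)\varepsilon$, with $j\ge0$ an integer. Then $\mu<\omega+2\varepsilon\le9\omega$.

Let $h$ be the smallest odd power of two with $h\ge m+2$. Then $h\le2C\le d_k$. Take distinct normalized rows $y,y',e_1,\dots,e_m$ of a Hadamard matrix of order $h$, padded with zeros.

Set $\rho_i=\sqrt{1-i\omega^2}$ and $\theta_i=\arcsin(\omega/\rho_{i-1})$. Starting from $\psi_0=0$, let

$$\psi_i-\psi_{i-1}=\begin{cases}\theta_i,&1\le i\le m,\\-\theta_i,&m<i\le2m,\end{cases}\qquad n_i=\sin\psi_i\,y-\cos\psi_i\,y'.$$

**The chunk.** Take all gates equal to one, and use the following keys in order:

1. the key $n_0$;
2. the orthogonal pairs $(n_i\pm e_i)/\sqrt2$ for $1\le i\le m$;
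3. the keys $n_i$ for $m<i\le2m$.

Fill any remaining positions by repeating the last key. Their rows of $W$ are zero.

Each pair projects out both $n_i$ and $e_i$. After stage $i$, the component of the exact state in the plane of $y,y'$ is therefore

$$(y^\top x_0)\,\rho_i(\cos\psi_i\,y+\sin\psi_i\,y').$$

Row $t$ of $W$ represents the map $x_0\mapsto u_t^\top x_{t-1}$. The three groups of keys thus have rows $n_0$, $(\omega y\pm e_i)/\sqrt2$ and $-\omega y$, respectively.

**The rounding errors.** In the second group, the nonzero entries have magnitudes $(1\pm\omega)/\sqrt{2h}$, and $\sqrt{2h}$ is a power of two. The grid spacing is $2\varepsilon$ just above one and $\varepsilon$ just below it. Rounding therefore replaces $\omega$ by $\omega-\varepsilon/4$ in these rows.

In every other row, the nonzero entries share one magnitude. Rounding multiplies such a row by a scalar within $\varepsilon$ of one.

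Now $\widehat M=M+U^\top(W-\operatorname{fl}(W))$ and $y^\top n_0=0$. Hence $y$ is a left eigenvector of $\widehat M$, with eigenvalue

$$\lambda\ge\rho_{2m}\cos\psi_{2m}+\frac\varepsilon4\sum_{i=1}^m\sin\psi_i-\varepsilon\omega\sum_{i=m+1}^{2m}|\sin\psi_i|.$$

**The gain.** We have

$$\omega\le\theta_i\le\tan\theta_i=\omega/\rho_i\le\omega(1+2m\omega^2)\le1.01\,\omega.$$

It follows that $|\psi_i|\le1.01m\omega<0.26$, and that $\sin\psi_i\ge0.98\,i\omega$ for $i\le m$. Also $|\psi_{2m}|\le2m^2\omega^3\le\omega/8$, so $\rho_{2m}\cos\psi_{2m}\ge1-2m\omega^2$. Therefore

$$\lambda\ge1-2m\omega^2+(0.1225-0.0101)\,\varepsilon\omega m^2>1+\frac{\varepsilon\omega m^2}{20},$$

where the last step uses $\omega\le\varepsilon m/40$. Since $\omega>\mu/9$, this has the claimed order.

No entry of $W$ is a rounding midpoint. This was shown above for the second group, and the other nonzero entries are irrational. Thus $\widehat M$ and its spectral radius vary continuously as the gates move slightly below one. Repeating the chunk proves the claim. ∎

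### A.3 Proof of Corollary 3.3

Use the chunk from Appendix A.1. Rotating all its keys leaves $N$ unchanged. In each chunk we can therefore align a leading right singular vector of $\widehat M$ with the current state $x$.

By Lemma C.1 below, $\|(I-\operatorname{fl}(N))E\|_F\le\sqrt C+\varepsilon C$. Rounding this matrix and the corrections changes $\delta$ by at most $3\varepsilon(\sqrt C+\varepsilon C)\|x\|$. We have $\|F\|\le\sqrt C$, and rounding the output loses at most a factor $1-\varepsilon$. The gain is thus at least

$$(1-\varepsilon)\bigl(1+c\,\varepsilon C^{3/2}-3\varepsilon C-3\varepsilon^2C^{3/2}\bigr).$$

For $K$ large, this is at least $1+\frac c2\varepsilon C^{3/2}$. ∎

### A.4 Proof of the Lower Bound in Proposition 4.1

Since $(C-1)\varepsilon>2$, we can choose $\sigma$ with $1/(C-1)<\sigma<\varepsilon/2$. Take $C$ unit keys with pairwise inner products $\frac12+\sigma$, and all gates equal to one. Each entry of $L$ below the diagonal rounds to $\frac12$.

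The keys are linearly independent, so some $x_0$ has computed corrections $\delta=\mathbf 1$. Using $Ux_0=-(I+\operatorname{fl}(L))\delta$, we obtain

$$\|x_0+U^\top\delta\|^2-\|x_0\|^2=C\bigl(\sigma(C-1)-1\bigr)>0.$$

No entry is a midpoint, so the expansion persists for gates slightly below one. Apply Lemma A.1. ∎

## B Verification of Theorem 3.4

We first take the decay equal to one. Numerically, $\theta\approx0.0403760$.

### B.1 The Exact Transition

Let $Q$ rotate the first two coordinates by $\theta$ and negate the third. Then $u_{i+1}=Qu_i$ for every integer $i$. The equation

$$u_1^\top(I-\lambda Q)^{-1}u_1=\frac{A(1-\lambda\cos\theta)}{1-2\lambda\cos\theta+\lambda^2}+\frac{B}{1+\lambda}=1$$

has a root $\lambda\in(0.999031,0.999032)$, because its left side crosses one between these endpoints.

For $v=(I-\lambda Q)^{-1}u_1$, we get $(I-u_1u_1^\top)v=v-u_1=\lambda Qv$. Put $y=v/\|v\|$ and $x=Q^{64}y$. Induction over the tokens gives

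$$My=\lambda^{64}x,\qquad\lambda^{64}>0.9398.\tag{5}$$

In complex notation, the first two coordinates of $v$ are $\sqrt A\,e^{\mathrm i\theta}/(1-\lambda e^{\mathrm i\theta})$. The third is $-\sqrt B/(1+\lambda)$. Evaluating these gives $|y_3|<0.009$ and

$$u_j^\top y=a\sin(j\theta+\varphi)+(-1)^ja',$$

where $a^2=A(1-y_3^2)$, $0<\varphi<0.004$ and $|a'|<0.0035$.

For $1\le k\le63$ and $n=64-k$, define

$$c_k=A\sum_{j=1}^n\sin(j\theta)\sin((n-j)\theta)=\frac A2\bigl(\sin n\theta\cot\theta-n\cos n\theta\bigr).$$

Then $0\le c_k<28$. We claim that

$$\Bigl|\,c_k+\sum_{j=1}^n(u_{j+k}^\top x)(u_j^\top y)\Bigr|<0.02.\tag{6}$$

Indeed, $u_{j+k}^\top x=u_{j-n}^\top y$, so the products of sine terms sum to

$$\frac{a^2}{2}\Bigl(n\cos n\theta-\frac{\sin n\theta\,\cos(\theta+2\varphi)}{\sin\theta}\Bigr).$$

This is within $0.007$ of $-c_k$. The two alternating cross sums contribute at most $2|aa'|/\cos(\theta/2)<0.007$. The remaining term has size at most $64a'^2<0.001$.

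### B.2 The Rounding Errors

The matrix $L$ is Toeplitz, with $k$-th subdiagonal $g_k=A\cos k\theta+(-1)^kB$. Hence $N$ is Toeplitz as well, and

$$N_k=g_k-\sum_{1\le j<k}N_jg_{k-j}.$$

The generating function of the $N_k$ is

$$1-\Bigl(1+A\frac{t\cos\theta-t^2}{1-2t\cos\theta+t^2}-B\frac{t}{1+t}\Bigr)^{-1}.$$

Clearing denominators gives, for $k\ge4$, the exact recurrence

$$N_k=0.3011597345\,N_{k-1}+0.7025016265\,N_{k-2}-0.0053\,N_{k-3}.$$

Write $e_k=N_k-\operatorname{fl}(N_k)$. The last two columns below are lower bounds.

| $k$ | $N_k$ | $\operatorname{fl}(N_k)$ | $10^6e_k$ | $c_k$ |
|---|---|---|---|---|
| 1 | 0.6972103 | $178/2^8$ | 1897 | 27.92 |
| 2 | 0.5058400 | $129/2^8$ | 1933 | 27.30 |
| 3 | −0.3525700 | $-181/2^9$ | 945 | 26.66 |
| 4 | 0.2454783 | $251/2^{10}$ | 361 | 26.00 |
| 5 | −0.1764338 | $-181/2^{10}$ | 324 | 25.31 |
| 6 | 0.1211828 | $248/2^{11}$ | 89 | 24.61 |
| 7 | −0.0887507 | $-182/2^{11}$ | 116 | 23.89 |
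| 8 | 0.0593381 | $243/2^{12}$ | 11 | 23.16 |
| 9 | −0.0451195 | $-185/2^{12}$ | 46 | 22.41 |
| 10 | 0.0285673 | $234/2^{13}$ | 2 | 21.66 |
| 11 | −0.0234077 | $-192/2^{13}$ | 29 | 20.90 |
| 12 | 0.0132583 | $217/2^{14}$ | 13 | 20.14 |

The table gives $\sum_{k\le12}e_kc_k>0.15567$.

To five decimal places, $N_{13},\dots,N_{22}$ are $10^{-5}$ times

$$-1260,\ 564,\ -722,\ 186,\ -455,\ -3,\ -321,\ -96,\ -255,\ -143.$$

The absolute values of the recurrence coefficients sum to less than $1.009$, and $0.0026\cdot1.009^{41}<2^{-8}$. Hence $|N_k|<2^{-8}$ for $18\le k\le63$. In units of $2^{-17}$, the errors $|e_k|$ are therefore at most $4,2,2,1,2$ for $k=13,\dots,17$, and at most $1$ afterward.

The closed form gives $c_k<20$ for $13\le k\le17$. The bound $\sin t\le t$ gives

$$\sum_{k\ge18}c_k\le\frac{A\theta^2}{6}\sum_{n\le46}n^3<269.$$

Consequently $\sum_{k\ge13}|e_k|c_k<489\cdot2^{-17}<0.00374$. Also $\sum_k|e_k|<0.007$.

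### B.3 Growth and Overflow

Combining (2), (5) and (6),

$$\|\widehat M\|\ge x^\top\widehat My>0.9398+0.15567-0.00374-0.02\cdot0.007>1.0915.$$

None of the twelve tabulated entries is a midpoint, and the others entered only through strict size bounds. The inequality therefore persists for decay slightly below one.

In the first chunk, write $z=1$ at the last token only, with its key along a leading right singular vector of $\widehat M$. Rounding does not affect this write. The resulting state has norm at least $\sqrt{0.9947}$.

By Lemma A.1, each later period multiplies this state by $\|\widehat M\|^2$. After 511 periods, at token 65,472, its norm exceeds

$$0.997\cdot1.0915^{1022}>7\times10^{38}.$$

One of its three entries then exceeds $4\times10^{38}>2^{128}$ in magnitude. ∎

## C State Bounds under Rounding

This appendix allows arbitrary channel-wise gates. The rows of $E$ and $F$ have norm at most one, and $|L_{ij}|\le1$. Thus $\|E\|_F,\|F\|_F\le\sqrt C$ and $\|I+L\|\le C$.

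### C.1 Energy Dissipated in a Chunk

**Lemma C.1.** Let $\zeta\in\mathbb R^C$, and suppose $(I+L)\delta=(I-J)z-Ex_0+\zeta$. Define

$$x_i=D_ix_{i-1}+u_i\delta_i+r_iz_i,\qquad\ell_i=\|(I-D_i^2)^{1/2}x_{i-1}\|.$$

Then

$$\|x_C\|^2\le\|x_0\|^2-\|\ell\|^2-\|\delta\|^2+2\delta^\top\zeta\qquad\text{if }z=0,\tag{7}$$

$$\|x_C\|^2\le\|x_0\|^2-\tfrac12\|\ell\|^2-\tfrac12\|\delta\|^2+2\delta^\top\zeta+\tfrac{49}{8}\|z\|^2,\tag{8}$$

$$\|Fx_C\|\le C\bigl(\|\ell\|+\|\delta\|+2\|z\|\bigr)\qquad\text{if }\zeta=0.\tag{9}$$

Moreover, $\|M\|,\|W\|,\|N\|\le1$.

*Proof.* Unrolling shows that $x_C$ is given by the second formula in (1), and that

$$u_i^\top D_ix_{i-1}=z_i+\zeta_i-\delta_i.$$

The gate definitions give $\|u_i\|,\|r_i\|\le1$, $0\le u_i^\top r_i\le\frac14$ and $|r_i^\top D_ix_{i-1}|\le\ell_i$. Expanding the square yields

$$\|x_i\|^2\le\|x_{i-1}\|^2-\ell_i^2-\delta_i^2+2\delta_i\zeta_i+\tfrac52|z_i\delta_i|+2|z_i|\ell_i+z_i^2.$$

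Summing proves (7). For (8), first apply $\frac52|z_i\delta_i|\le\frac12\delta_i^2+\frac{25}{8}z_i^2$ and $2|z_i|\ell_i\le\frac12\ell_i^2+2z_i^2$.

For (9), use the telescoping identity

$$(Fx_C)_i=u_i^\top x_i+\sum_{j>i}u_i^\top D_{i+1:j-1}(D_jx_j-x_{j-1}).$$

When $\zeta=0$, we have $|u_i^\top x_i|\le|\delta_i|+2|z_i|$. Also $\|D_jx_j-x_{j-1}\|\le\ell_j+|\delta_j|+|z_j|$. By Cauchy–Schwarz, each entry of $Fx_C$ has magnitude at most $\sqrt C(\|\ell\|+\|\delta\|+2\|z\|)$, which proves (9).

Taking $\zeta=0$ in (7) gives $\|Mx_0\|^2+\|Wx_0\|^2\le\|x_0\|^2$. Taking $x_0=0$ gives $\|\delta-\zeta\|\le\|\zeta\|$, where $\delta-\zeta=-N\zeta$. ∎

In particular, $\|\operatorname{fl}(N)-N\|_F$ and $\|\operatorname{fl}(W)-W\|_F$ are at most $\varepsilon\sqrt C$.

### C.2 Proofs of the Upper Bounds

Write $\hat x$ for the computed outgoing state.

**Scheme L.** Apply Lemma C.1 to the computed corrections, with $\zeta=(L-\operatorname{fl}(L))\delta$. Then $x_C=\hat x$ and

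$$2\delta^\top\zeta\le\varepsilon\sum_{i>j}|\delta_i\delta_j|\le\tfrac12(C-1)\varepsilon\|\delta\|^2.$$

If $(C-1)\varepsilon\le2$, then (7) gives non-expansiveness, completing Proposition 4.1. If $(C-1)\varepsilon\le1$, then (8) gives

$$\|\hat x\|^2\le\|x_0\|^2+7\|z\|^2.\tag{10}$$

For the other schemes, let $\delta$ and $x_C$ be the exact quantities obtained from the same incoming state. Let $\eta$ be the error in the corrections. Then $\hat x=x_C+F^\top\eta$, and (9) implies

$$\|\hat x\|^2\le\|x_C\|^2+2C\|\eta\|\bigl(\|\ell\|+\|\delta\|+2\|z\|\bigr)+C\|\eta\|^2.\tag{11}$$

**Scheme N.** Here $\widehat M=M+F^\top\Delta E$, so $\|\widehat M\|\le1+\varepsilon C^{3/2}$.

Put $\kappa=\varepsilon C^{5/2}$ and assume $\kappa\le1/12$. Since $\eta=-\Delta(I+L)\delta$, we have $C\|\eta\|\le\kappa\|\delta\|$. Inequality (11) becomes

$$\|\hat x\|^2\le\|x_C\|^2+\kappa\bigl(6\|\delta\|^2+\|\ell\|^2+2\|z\|^2\bigr).$$

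Together with (8), this proves (10). Setting $z=0$ completes Theorem 3.1(a).

**Scheme N with stochastic rounding.** Condition on the incoming state, and put $f=(I+L)\delta$. The entries of $\Delta$ are independent and centered, with variances at most $\varepsilon^2N_{ij}^2$. Every column of $N$ has norm at most one, so

$$\mathbb E\|\hat x\|^2-\|x_C\|^2\le\varepsilon^2\sum_{i,j}N_{ij}^2f_j^2\le\varepsilon^2C^2\|\delta\|^2.$$

If $\varepsilon C\le1/2$, then (8) gives (10) in expectation.

In each of the three cases of Proposition 4.2, summing (10) over chunks and state columns proves the stated bound.

**Scheme W.** Without writes, $\|\eta\|\le\varepsilon\sqrt C\|x_0\|$, which gives $\|\widehat M\|\le1+\varepsilon C$. Alternatively, combine (7) and (11), and maximize over $\|\ell\|$ and $\|\delta\|$. This gives

$$\|\hat x\|^2\le\|x_0\|^2+(2C^2+C)\|\eta\|^2\le(1+3\varepsilon^2C^3)\|x_0\|^2.$$

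Taking square roots completes Theorem 3.2. ∎
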